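\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\fdr}{\textnormal{FDR}}
\newcommand{\fdp}{\textnormal{FDP}}
\newcommand{\nulls}{\mathcal{H}^0}
\newcommand{\Rset}{\mathcal{R}}
\newcommand{\PP}[1]{\Pr\left\{#1\right\}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\bf ALT: round-optimal false discovery rate control\\
on networks that lose packets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many rounds of communication are needed for
powerful false discovery rate (FDR) control when packets can be lost. Each
of $N$ agents on a graph holds a $p$-value and decides on its own
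hypothesis. We show that the QuTE algorithm, which was claimed to tolerate
arbitrary losses, can have FDR tending to one. The cause is a coordinated
attack problem that constrains every protocol. If losses may depend on the
state of the network, then, outside an event of probability about the
target level $\alpha$, a $T$-round protocol makes no more discoveries than
$T$ steps of a step-down recursion. A family of Announce-Listen-Test (ALT)
algorithms, valid in finite samples under all losses, attains this limit.
For every two-group model with an unbounded nonincreasing density, we find
the sharp number of rounds needed to recover the Benjamini--Hochberg
discoveries on the complete graph. For a Gaussian shift $\mu$ it is
$\sqrt{2\log N}/\mu$, and on the best graph of maximum degree $\Delta$ it is
$\log(N\Delta)/(\mu\sqrt{2\log\Delta})$, provided $\Delta$ is not too small.
For sparse signals we find the optimal power with any fixed number of
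rounds, both for state-dependent losses and for losses fixed in advance.
\end{abstract}

\section{Introduction}

The first distributed algorithms for false discovery rate (FDR) control ran
the Benjamini--Hochberg (BH) procedure~\cite{BH95} over a broadcast
channel~\cite{ES10,RV11}. Ramdas, Chen, Wainwright and Jordan~\cite{qute}
moved the problem to general graphs with their Query-Test-Exchange (QuTE)
algorithm. Later work has treated short messages~\cite{PX23a}, heterogeneous
sites~\cite{PX23b,P26} and corrupted reports~\cite{VRV14,ZPXV25}. The
guarantees proved in this literature assume that a decision, once computed,
takes effect. Here we ask what is possible when any packet may fail to
arrive.

Picture sensors in a forest, each of which raises its own alarm. The FDR
lets a sensor act on modest evidence because many other sensors are also
acting, most of them correctly. But a fire can damage radios, so the sensors
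that ought to raise an alarm may be exactly those that miss the instruction.
The alarms that remain are then all false. Knowing every $p$-value does not
protect an agent from this outcome. It also needs to know what the other
agents will do.

This is the difficulty behind the coordinated attack problem~\cite{Gray78},
in which two generals cannot agree to act over an unreliable link. Halpern
and Moses~\cite{HM90} traced that impossibility to common knowledge, which
is a greatest fixed point. The BH threshold is also a greatest fixed point.
The classical impossibility does not settle our question, however. FDR
control tolerates disagreement, and it constrains only the balance between
two groups of agents whose membership nobody knows.

We give a sharp answer. Let $F$ be the distribution function of a typical
$p$-value, and let $m(N)$ be the number of times $F$ must be applied to
carry $1/N$ to $1/2$. On a complete graph with reliable links, one round
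suffices to run BH. If the FDR must be controlled under all losses, we prove
that $(1+o(1))\,m(N)$ rounds are necessary and sufficient, even in runs
where nothing is lost. The lower bound covers all protocols, including
randomized ones that know $F$ and send messages of unlimited length. The
matching algorithm needs two bits per packet. We also find how the answer
depends on the degrees of the graph. We know of no earlier lower bound for
FDR control under packet loss.

In our algorithms an agent raises its threshold only in response to
rejections that have already happened. That principle underlies step-down
testing~\cite{Sarkar02}, alpha-investing~\cite{FS08}, and the online rule
LOND~\cite{JM15} with its asynchronous version~\cite{ZRJ21}. We combine it
with a confidence envelope in the style of~\cite{KR20} and with Storey's
estimate of the number of nulls~\cite{Storey02}. From distributed computing
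we borrow causal orders~\cite{Lamport78}, and the information levels and
secret deadline of Varghese and Lynch~\cite{VL96}. Our main contribution is
to prove that the step-down principle is forced, and to compute its cost.

Section~\ref{sec:back} sets up the problem and gives the counterexample for
QuTE. Section~\ref{sec:algo} presents the algorithms and the main theorems.
Section~\ref{sec:sparse} treats sparse signals, and Section~\ref{sec:ext}
treats changing graphs and streaming data. Proofs are in the appendices.

\section{Background and problem setup}\label{sec:back}

An agent sits at each of the $N$ nodes of an undirected graph, with graph
distance $\dist$ and diameter $D$. Agent $a$ tests one hypothesis and holds
a $p$-value $P_a$. The set $\nulls$ of null nodes is unknown, and
\begin{equation}\label{eq:super}
\PP{P_a\le s}\le s\qquad\text{for all }a\in\nulls\text{ and }s\in[0,1].
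\end{equation}

\subsection{False Discovery Rate (FDR)}

A rejection set $\Rset$ has false discovery proportion
$\fdp=|\Rset\cap\nulls|/\max\{|\Rset|,1\}$, and $\fdr=\EE{\fdp}$. We fix a
target level $\alpha\in(0,1/2]$. As in~\cite{qute}, the $p$-values are
\emph{positively dependent} if $s\mapsto\PP{P\in\mathcal D\mid P_a\le s}$ is
nondecreasing for every $a\in\nulls$ and every nondecreasing set
$\mathcal D\subseteq[0,1]^N$.

\subsection{Centralized algorithms for FDR control}

Let $\widehat F$ be the empirical distribution function of the $p$-values.
BH rejects all $p$-values up to the largest solution of
$s=\alpha\widehat F(s)$. It controls the FDR under independence and under
positive dependence~\cite{BH95,BY01,pf}.

We measure power in the \emph{two-group model}. Independently across nodes,
a node is null with probability $\pi_0=1-\pi_1\in(0,1)$ and then has a
uniform $p$-value. Otherwise its $p$-value has a distribution function $F_1$
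with a nonincreasing density. Write
\[
F(s)=\pi_0s+\pi_1F_1(s),\qquad \psi(s)=F(s)/s .
\]
Then $F$ is concave, and $\psi\ge1$ is nonincreasing. We call the model
\emph{steep} if the density is unbounded, that is, if $\psi(s)\to\infty$ as
$s\to0$. In a steep model BH rejects a positive fraction of the
hypotheses~\cite{GW02}. The main example is the \emph{Gaussian model}
$F_1(s)=\Phi(\Phi^{-1}(s)+\mu)$ with $\mu>0$, which is the one simulated
in~\cite{qute}.

\subsection{Communication Protocol}

A \emph{$T$-round protocol} runs in synchronous rounds. In each round, every
agent may send an arbitrary packet to each neighbor. Agents know the graph,
and have independent private coins that are independent of the data. After
round $T$, each agent decides whether to reject its own hypothesis.

A \emph{loss pattern} $\omega$ lists the triples (round, sender, receiver)
for which delivery fails. Senders are not told of failures, and
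acknowledgments are packets like any others. Let $\fdp(\omega)$ be the false
discovery proportion under $\omega$.

\begin{definition}[Loss tolerance]
A protocol is \emph{loss tolerant} if
$\EE{\max_\omega\fdp(\omega)}\le\alpha$, and \emph{weakly loss tolerant} if
$\max_\omega\EE{\fdp(\omega)}\le\alpha$. In each case the bound must hold
for every $\nulls$ and all independent $p$-values
satisfying~\eqref{eq:super}.
\end{definition}

The weak notion covers losses fixed in advance. The stronger one lets losses
depend on the $p$-values and the coins, as they may with congestion,
jamming, or agents that move in response to what they observe.

Power is evaluated in the most favorable run, in which nothing is lost. Let
$\Rset^*$ be the rejection set of that run. As $N\to\infty$ in a two-group
model, a sequence of protocols
\begin{itemize}
\item \emph{matches BH} if $\Rset^*$ contains the level-$\alpha$ BH
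rejection set with probability tending to one;
\item \emph{stalls} if $\limsup\PP{|\Rset^*|>\delta N}\le\alpha$ for every
$\delta>0$.
\end{itemize}
The allowance of $\alpha$ in the second definition is unavoidable. In the
\emph{lottery} protocol, one agent orders everybody to reject with
probability $\alpha$, whatever the data, and this is loss tolerant.

\paragraph{QuTE is not weakly loss tolerant.}
In QuTE, each agent collects its neighbors' $p$-values, runs BH with all
unknown $p$-values set to one, and sends its neighbors the results. An agent
rejects if its own test or a neighbor's test says so. The abstract and last
section of~\cite{qute} assert that FDR control survives arbitrary losses and
changes of the graph. This is false for losses in the Exchange step.

Take a star with an even number $N\ge6$ of nodes. Let $N/2$ leaves be
non-null, with $p$-values equal to $\alpha/2$, and let the other nodes have
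independent uniform $p$-values. Keep all edges during the Query step, and
delete the edges to the non-null leaves during the Exchange step. The center
computes a threshold of at least $\alpha/2$, so every null node with
$P_a\le\alpha/2$ rejects. A non-null leaf computes a threshold of at most
$2\alpha/N<\alpha/2$ and does not reject. Hence
\[
\fdr\ \ge\ 1-(1-\alpha/2)^{N/2}\ \longrightarrow\ 1 .
\]
The theorems of~\cite{qute} for reliable links are unaffected.

\section{The ALT Algorithm}\label{sec:algo}

Each agent keeps two lists: the nodes it knows to have rejected, and the
nodes it knows to have a $p$-value of at most $1/2$. It performs the Test
step once before any communication. Every round then has three steps.
\begin{itemize}
\item \textbf{Announce}: Send both lists to all neighbors.
\item \textbf{Listen}: Merge in whichever lists arrive.
\item \textbf{Test}: If the rule below holds, reject permanently and add
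oneself to the first list.
\end{itemize}
In \emph{basic ALT}, agent $a$ rejects if $P_a\le\alpha(k_a+1)/N$, where
$k_a$ is the number of other rejections it knows of.

State-dependent losses call for a safety margin, and sparse graphs call for
local accounting. \emph{Guarded ALT} provides both. Partition the nodes into
$M$ clusters, arranged in a rooted tree in which each cluster has at most
$\lambda\ge1$ children. The simplest choice is a single cluster, with
$M=\lambda=1$. Fix $\eps\in(0,\alpha/3)$ and put
$K=\lceil(2/\eps)\log(8M/\eps^3)\rceil$.

For an agent $a$ in cluster $C$, let $k_a$ and $k_a'$ count the rejections
it knows of in $C$ and in the parent of $C$, with $k_a'=0$ at the root. Let
$w_a$ count the nodes of $C$ missing from its second list. The agent rejects
if
\begin{equation}\label{eq:rule}
(1+\eps)\,\widehat n_aP_a+K\le(\alpha-3\eps)k_a+\frac{\eps}{\lambda}k_a',
\qquad\text{where }\ \widehat n_a=\min\Big\{|C|,\frac{2(w_a+K)}{1-\eps}\Big\},
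\end{equation}
or if $C$ is the root and $P_a\le\eps/|C|$.

\begin{theorem}\label{thm:fdr}
The following hold on every graph and for every number of rounds.
\begin{enumerate}
\item[(a)] If the $p$-values are independent or positively dependent, basic
ALT has $\fdr\le\alpha|\nulls|/N$ under every fixed loss pattern.
\item[(b)] If the null $p$-values are independent, then with probability at
least $1-2\eps$, guarded ALT has $\fdp\le\alpha-2\eps$ under all loss
patterns and at all times. In particular, it is loss tolerant.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:fdr}.

\subsection{Optimality among all protocols}

On the complete graph, one round of basic ALT turns $k$ rejections into
roughly $NF(\alpha k/N)$. This may look wasteful, since the agents could
learn all the data in the first round. The next theorem says that no
protocol improves on this recursion, except in its constants.

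\begin{theorem}\label{thm:converse}
Fix a two-group model and $\Lambda\ge2$. Define $k_{-1}=1$ and
\begin{equation}\label{eq:rec}
k_t=\min\Big\{N,\ \frac{6\Lambda}{\pi_0}\,N F\Big(\frac{k_{t-1}}N\Big)\Big\},
\qquad t\ge0 .
\end{equation}
On every graph, every loss tolerant $T$-round protocol satisfies
\[
\PP{|\Rset^*|>k_T}\le\frac{\Lambda}{\Lambda-1}\,\alpha+\frac2\Lambda .
\]
For weakly loss tolerant protocols the bound holds with $\alpha T$ in place
of $\alpha$.
\end{theorem}

The proof, in Appendix~\ref{app:converse}, lets the non-null nodes stop
receiving one round before the null nodes do. The false rejections available
after $t$ rounds must then be balanced by the true rejections available
after $t-1$ rounds. In a steep model the constants in~\eqref{eq:rec} do not
affect the number of rounds to first order. Writing $F^{\circ t}$ for the
$t$-fold composition, define
\[
m(N)=\min\{t:\ F^{\circ t}(1/N)\ge1/2\}.
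\]

\begin{theorem}\label{thm:sharp}
Fix a steep two-group model and $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] On any graphs, loss tolerant protocols with at most
$(1-\eta)m(N)$ rounds stall.
\item[(b)] On any connected graphs, guarded ALT with one cluster and a small
enough fixed $\eps$ matches BH within $(1+\eta)D\,m(N)$ rounds.
\end{enumerate}
Thus $m(N)$ is a sharp threshold on the complete graph. In the Gaussian
model $m(N)\sim\sqrt{2\log N}/\mu$. If $F_1(s)=s^{\gamma}$ with
$0<\gamma<1$, then $m(N)\sim\log\log N/\log(1/\gamma)$.
\end{theorem}

See Appendix~\ref{app:sharp} for the proof.

\medskip\noindent\textbf{Remark:}
How small $\eps$ must be depends only on $\alpha$ and $F(1/2)$. On the
complete graph the proof uses no relaying, so each agent need only send its
own two bits. If the density of $F$ is bounded, then $k_t$ grows at most
geometrically. Order $\log N$ rounds are then necessary to reject a positive
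fraction of the hypotheses with probability tending to one.

\subsection{Dependence on graph topology}

With reliable links, $D$ rounds always suffice to run BH. Under packet loss
the degrees impose a separate limit, because a rejection can support only
the agents that hear of it.

\begin{theorem}\label{thm:degree}
Fix a Gaussian model and $\eta\in(0,1)$. Let $\Delta=\Delta_N\le N-1$
satisfy $\log\Delta/(\log\log N)^2\to\infty$, and put
\[
T_\Delta=\frac{\log(N\Delta)}{\mu\sqrt{2\log\Delta}} .
\]
\begin{enumerate}
\item[(a)] On any graphs of maximum degree at most $\Delta$, loss tolerant
protocols with at most $(1-\eta)T_\Delta$ rounds stall.
\item[(b)] On some graphs of maximum degree at most $\Delta$, guarded ALT
matches BH within $(1+\eta)T_\Delta$ rounds.
\item[(c)] On any connected graphs of minimum degree at least
$\sqrt\Delta$, guarded ALT matches BH within $c_0(D+T_\Delta)$ rounds, where
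$c_0$ is an absolute constant.
\end{enumerate}
In (b) and (c), the clusters and $\eps$ may depend on the model.
\end{theorem}

There is also a limit from distance.

\begin{proposition}\label{prop:ball}
Fix a Gaussian model and $\eta>0$. If every ball of radius $T=T_N$ has at
most $N^{1-\eta}$ nodes, then loss tolerant $T$-round protocols stall.
\end{proposition}

Both results are proved in Appendix~\ref{app:degree}. They give the number
of rounds needed to match BH on the two graph families studied
in~\cite{qute}.
\begin{itemize}
\item Consider an Erd\H{o}s--R\'enyi graph whose mean degree $Np$ obeys the
growth condition of Theorem~\ref{thm:degree}. With high probability its
degrees are of order $Np$ and its diameter is
$O(\log N/\log(Np))$~\cite{Bollobas}. The answer therefore has order
$\log N/\sqrt{\log(Np)}$, which exceeds the diameter by an unbounded factor.
\item On the square grid, Proposition~\ref{prop:ball} and
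Theorem~\ref{thm:sharp}(b) give $N^{1/2+o(1)}$.
\end{itemize}

\section{Sparse signals and losses fixed in advance}\label{sec:sparse}

When losses cannot react to the coins, agents can agree to act at a secret
time. The next protocol adapts the one of Varghese and Lynch~\cite{VL96}.

\begin{proposition}\label{prop:secret}
Let $T\ge1$ and $\kappa,\alpha'\in(0,1]$ satisfy
$\kappa(1/T+\alpha')\le\alpha$. On the complete graph there is a weakly loss
tolerant $T$-round protocol for which $\Rset^*$ is the level-$\alpha'$ BH
set on an event of probability $\kappa$ that is independent of the data.
\end{proposition}

Thus $T>1/\alpha$ rounds suffice for BH at level $\alpha-1/T$. Conversely,
in any fixed two-group model and for fixed $T$,
Theorem~\ref{thm:converse} bounds the probability of rejecting a positive
fraction by $\alpha T+o(1)$. So about $1/\alpha$ rounds are needed even
under weak tolerance.

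For sparse signals we obtain the exact optimum under both notions. Take the
Gaussian model with
\[
\pi_1=N^{-\beta},\qquad\mu=\sqrt{2r\log N},\qquad0<\beta<r<1 .
\]
Define \emph{power} as the expected fraction of non-null nodes that lie in
$\Rset^*$. In this range the power of BH tends to one~\cite{AC17}, and that
of Bonferroni tends to zero. Let
\[
q_0=1,\qquad q_{t+1}=\beta+(\sqrt{q_t}-\sqrt r)_+^2 .
\]

\begin{theorem}\label{thm:sparse}
Fix $T\ge1$. The largest limiting power of $T$-round protocols on the
complete graph is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & $q_T>r$ & $q_T<r$\\ \hline
loss tolerant & $\alpha$ & $1$\\
weakly loss tolerant & $\min\{1,\alpha T\}$ & $1$
\end{tabular}
\end{center}
When $q_T<r$, guarded ALT with one cluster attains the optimum.
\end{theorem}

The proofs are in Appendix~\ref{app:sparse}. The condition $q_T<r$ has the
form $r>r_T(\beta)$, so each round gives a new boundary between that of
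Bonferroni ($r=1$) and that of BH ($r=\beta$). The first is
$r_1(\beta)=(1+\beta)^2/4$. For $\beta=1/2$ we get $r_1=0.5625$ and
$r_2\approx0.503$. When $T<1/\alpha$, the boundary for full power is the
same under both notions of tolerance.

\section{Some extensions}\label{sec:ext}

\paragraph{Undirected graphs that change over time.}
Call a loss pattern \emph{symmetric} if, in each round, every edge works in
both directions or in neither. Each sender can then learn which of its
packets arrived. This does not lower the Gaussian threshold, as we prove in
Appendix~\ref{app:sym}.

\begin{proposition}\label{prop:sym}
In the Gaussian model, Theorem~\ref{thm:sharp}(a) remains true if the
maximum in the definition of loss tolerance is taken over symmetric patterns
only.
\end{proposition}

\paragraph{Anytime-valid $p$-values.}
Suppose that agent $a$ observes a sequence $(P_{a,t})_t$ and uses its
current value in guarded ALT. Assume that for null nodes the infima
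$\inf_tP_{a,t}$ are independent and satisfy~\eqref{eq:super}. Every
inequality that triggers a rejection or a list entry also holds for the
infimum. The proof of Theorem~\ref{thm:fdr}(b) therefore applies to the
infima without change. It gives FDR control under data-dependent stopping,
motion and delay.

\paragraph{What remains open.}
We have not found the leading constant on Erd\H{o}s--R\'enyi graphs, the
exact order on bounded-degree graphs, or the exact optimal power under weak
tolerance when $\pi_1$ is fixed. The margin $K$ was chosen to keep the proof
short and is conservative for small networks.

\begin{thebibliography}{99}\small
\bibitem{AC17} E.~Arias-Castro and S.~Chen. Distribution-free multiple
testing. \emph{Electron. J. Stat.}, 11, 2017.
\bibitem{BH95} Y.~Benjamini and Y.~Hochberg. Controlling the false discovery
rate: a practical and powerful approach to multiple testing.
\emph{J. R. Stat. Soc. B}, 57, 1995.
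\bibitem{BY01} Y.~Benjamini and D.~Yekutieli. The control of the false
discovery rate in multiple testing under dependency. \emph{Ann. Statist.},
29, 2001.
\bibitem{Bollobas} B.~Bollob\'as. \emph{Random Graphs}. Cambridge University
Press, second edition, 2001.
\bibitem{ES10} E.~B. Ermis and V.~Saligrama. Distributed detection in sensor
networks with limited range multimodal sensors. \emph{IEEE Trans. Signal
Process.}, 58, 2010.
\bibitem{FS08} D.~P. Foster and R.~A. Stine. $\alpha$-investing: a procedure
for sequential control of expected false discoveries.
\emph{J. R. Stat. Soc. B}, 70, 2008.
\bibitem{GW02} C.~Genovese and L.~Wasserman. Operating characteristics and
extensions of the false discovery rate procedure.
\emph{J. R. Stat. Soc. B}, 64, 2002.
\bibitem{Gray78} J.~Gray. Notes on data base operating systems. In
\emph{Operating Systems: An Advanced Course}. Springer, 1978.
\bibitem{HM90} J.~Y. Halpern and Y.~Moses. Knowledge and common knowledge in
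a distributed environment. \emph{J. ACM}, 37, 1990.
\bibitem{JM15} A.~Javanmard and A.~Montanari. On online control of false
discovery rate. arXiv:1502.06197, 2015.
\bibitem{KR20} E.~Katsevich and A.~Ramdas. Simultaneous high-probability
bounds on the false discovery proportion in structured, regression and
online settings. \emph{Ann. Statist.}, 48, 2020.
\bibitem{Lamport78} L.~Lamport. Time, clocks, and the ordering of events in
a distributed system. \emph{Commun. ACM}, 21, 1978.
\bibitem{P26} M.~Pournaderi. Finite-sample FDR control for greedy
aggregation over networks. arXiv:2609.14170, 2026.
\bibitem{PX23b} M.~Pournaderi and Y.~Xiang. On large-scale multiple testing
over networks: an asymptotic approach. \emph{IEEE Trans. Signal Inf.
Process. Netw.}, 2023.
\bibitem{PX23a} M.~Pournaderi and Y.~Xiang. Sample-and-forward:
communication-efficient control of the false discovery rate in networks. In
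\emph{IEEE ISIT}, 2023.
\bibitem{pf} A.~Ramdas, R.~F. Barber, M.~J. Wainwright and M.~I. Jordan. A
unified treatment of multiple testing with prior knowledge using the
p-filter. \emph{Ann. Statist.}, 47, 2019.
\bibitem{qute} A.~Ramdas, J.~Chen, M.~J. Wainwright and M.~I. Jordan. QuTE:
decentralized multiple testing on sensor networks with false discovery rate
control. arXiv:2210.04334, 2022. Shorter version in \emph{IEEE CDC}, 2017.
\bibitem{RV11} P.~Ray and P.~K. Varshney. False discovery rate based sensor
decision rules for the network-wide distributed detection problem.
\emph{IEEE Trans. Aerosp. Electron. Syst.}, 47, 2011.
\bibitem{Sarkar02} S.~K. Sarkar. Some results on false discovery rate in
stepwise multiple testing procedures. \emph{Ann. Statist.}, 30, 2002.
\bibitem{Storey02} J.~D. Storey. A direct approach to false discovery rates.
\emph{J. R. Stat. Soc. B}, 64, 2002.
\bibitem{VL96} G.~Varghese and N.~A. Lynch. A tradeoff between safety and
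liveness for randomized coordinated attack. \emph{Inform. and Comput.}, 128,
1996.
\bibitem{VRV14} A.~Vempaty, P.~Ray and P.~K. Varshney. False discovery rate
based distributed detection in the presence of Byzantines. \emph{IEEE Trans.
Aerosp. Electron. Syst.}, 50, 2014.
\bibitem{ZPXV25} D.~Zhang, M.~Pournaderi, Y.~Xiang and P.~Varshney.
Distributed multiple testing with false discovery rate control in the
presence of Byzantines. arXiv:2501.13242, 2025.
\bibitem{ZRJ21} T.~Zrnic, A.~Ramdas and M.~I. Jordan. Asynchronous online
testing of multiple hypotheses. \emph{J. Mach. Learn. Res.}, 22, 2021.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:fdr}}\label{app:fdr}

\paragraph{Part (a).}
Fix the loss pattern, and let $R$ be the final number of rejections. By
induction on the rounds, lowering $p$-values can only enlarge each list of
rejections. Hence $f(P)=\alpha R/N$ is nonincreasing in $P$. An agent that
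rejects has $k_a+1\le R$, so $P_a\le f(P)$. Lemma~1(b) of~\cite{pf} states
that, under positive dependence (which includes independence),
$\EE{\mathbf 1\{P_a\le f(P)\}/f(P)}\le1$ for every null $a$ and every
nonincreasing $f\ge0$, with $0/0=0$. Therefore, as in~\cite{qute},
\[
\fdr\le\frac\alpha N\sum_{a\in\nulls}
\EE{\frac{\mathbf 1\{P_a\le f(P)\}}{f(P)}}\le\frac{\alpha|\nulls|}{N}.
\]

\paragraph{Part (b).}
Let cluster $C$ contain $n_C$ nulls, of which $V_C(s)$ have $p$-value at
most $s$. We claim that, with probability at least $1-\eps$,
\begin{equation}\label{eq:env}
V_C(s)\le(1+\eps)n_Cs+K\qquad\text{for all }C\text{ and }s .
\end{equation}
Suppose this fails at $(C,s)$. Then $j=V_C(s)-K$ is a positive integer, and
$V_C(s_j)\ge K+j$ for $s_j=j/((1+\eps)n_C)$. Put $\theta=\eps/2$.
Independence and~\eqref{eq:super} give
$\EE{e^{\theta V_C(s_j)}}\le\exp\{n_Cs_j\theta(1+\theta)\}$ for each fixed
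$j$, so
\[
\PP{V_C(s_j)\ge K+j}\le\exp\{-\eps K/2-j\eps^2/8\}.
\]
The sum over $j\ge1$ and over clusters is at most
$8M\eps^{-2}e^{-\eps K/2}\le\eps$, which proves the claim. Also, with
probability at least $1-\eps$, no null node of the root cluster $C$ has
$P_a\le\eps/|C|$.

Assume both events, and fix any pattern and any time. For $a\in C$, every
null of $C$ is counted by $V_C(1/2)$ or by $w_a$. So
$n_C\le(1+\eps)n_C/2+K+w_a$, which gives $n_C\le\widehat n_a$ throughout the
run.

Let $R_C$ and $R_C'$ be the current numbers of rejections in $C$ and in its
parent. If $C$ contains a false rejection, let $a$ be one with the largest
$p$-value. It was made by rule~\eqref{eq:rule}, and rejections are
permanent. Hence the number of false rejections in $C$ is at most
\[
V_C(P_a)\le(1+\eps)n_CP_a+K\le(\alpha-3\eps)R_C+\eps R_C'/\lambda .
\]
Each cluster has at most $\lambda$ children, so summing over $C$ gives
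$\fdp\le\alpha-2\eps$. The exceptional event adds at most $2\eps$ to the
expectation. \qed

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Fix a $T$-round protocol. For $0\le t\le T$, let $A_t$ be its final
rejection set when rounds $1,\dots,t$ are intact and all later packets are
lost. These sets are functions of the $p$-values and the coins, and
$A_T=\Rset^*$. They need not be nested.

\begin{lemma}\label{lem:cut}
Let $h$ map the nodes to $\{0,\dots,T\}$, with $|h(a)-h(b)|\le1$ for
neighbors $a,b$. Suppose each node $a$ receives all packets up to round
$h(a)$ and none afterward. Then $a$ rejects if and only if $a\in A_{h(a)}$.
\end{lemma}

\begin{proof}
We show by induction on $t$ that a node with $h(a)\ge t$ has the same state
after round $t$ as in the lossless run. Its neighbors have $h\ge t-1$, so in
round $t$ they send their lossless packets, and $a$ receives them all. After
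round $h(a)$ it receives nothing. Its whole view is thus the same as in the
run defining $A_{h(a)}$.
\end{proof}

\begin{lemma}\label{lem:count}
In a two-group model, fix $s\in(0,1]$ and $u>0$, and let
$X(s)=\{a:P_a\le s\}$.
\begin{enumerate}
\item[(i)] For a fixed set $W$ of nodes, $|W\cap X(s)|\le2|W|F(s)+u$ with
probability at least $1-e^{-u}$.
\item[(ii)] For a set $U$ determined by the $p$-values and coins, with
probability at least $1-e^{-u}$,
\[
|U\setminus X(s)|\le\frac{2\psi(s)}{\pi_0}\big(|U\cap\nulls|+u\big).
\]
\item[(iii)] If the protocol controls the FDR when all packets are lost,
then $\mathbb E|A_0|\le NF(1/N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A sum $Y$ of independent indicators with mean $y$ satisfies
$\EE{e^Y}\le e^{2y}$ and $\EE{e^{-Y}}\le e^{-y/2}$. So each of the events
$Y>2y+u$ and $Y<y/2-u$ has probability at most $e^{-u}$. The first bound
gives (i).

Given the $p$-values and coins, the nodes are null independently, with
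probabilities $\pi_0/F'(P_a)$. By concavity this is at least $\pi_0/\psi(s)$
when $P_a>s$. The second bound, applied to the nulls in $U\setminus X(s)$,
gives (ii).

Membership of $a$ in $A_0$ depends only on $P_a$ and the coins of $a$. Let
$u_a$ be its probability when $P_a$ is uniform. When all nodes are null and
all packets are lost, the FDR is $1-\prod_a(1-u_a)$. Hence
$\sum_au_a\le-\log(1-\alpha)\le1$. In the two-group model, the
Neyman--Pearson lemma gives $\PP{a\in A_0}\le F(u_a)$. Jensen's inequality
now gives (iii).
\end{proof}

For $1\le t\le T$, let $\omega_t$ be the pattern of Lemma~\ref{lem:cut} with
$h=t$ on null nodes and $h=t-1$ elsewhere. Its false rejections are
$A_t\cap\nulls$, and its true rejections lie in $A_{t-1}$. Thus
$\fdp(\omega_t)\le1-1/\Lambda$ implies
\begin{equation}\label{eq:balance}
|A_t\cap\nulls|\le\Lambda|A_{t-1}| .
\end{equation}
Given $\nulls$, the $p$-values are independent and each $\omega_t$ is fixed.
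By Markov's inequality, \eqref{eq:balance} holds for all $t$ except with
probability $\alpha\Lambda/(\Lambda-1)$ under loss tolerance. Under weak
tolerance, a union bound gives $T$ times this probability.

Next, $|A_0|\le k_0$ except with probability $1/\Lambda$, by
Lemma~\ref{lem:count}(iii). For each $t\ge1$ with $k_t<N$, apply parts (i)
and (ii) with $W$ the set of all nodes, $U=A_t$, $s=k_{t-1}/N$ and
$u=\Lambda k_{t-1}$. For these $t$ we have $k_{t-1}\ge12^t\ge t$. The total
failure probability is therefore at most $2/(e^\Lambda-1)\le1/\Lambda$.

Suppose that none of these failures occurs and that $|A_{t-1}|\le k_{t-1}$.
If $k_t=N$, then $|A_t|\le k_t$ trivially. Otherwise \eqref{eq:balance}
gives $|A_t\cap\nulls|\le u$. Since $u\le u\psi(s)=\Lambda NF(s)$,
\[
|A_t|\le2NF(s)+u+\frac{4u\psi(s)}{\pi_0}
\le\frac{6\Lambda}{\pi_0}NF(s)=k_t .
\]
Induction gives $|A_T|\le k_T$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

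\begin{lemma}\label{lem:iter}
Let $F$ be a continuous concave distribution function on $[0,1]$ with
$F(0)=0$ and $F(s)/s\to\infty$ as $s\to0$. Fix $c,x>0$ and $\delta\in(0,1)$
with $cF(\delta)>\delta$. Then $H=\min\{1,cF\}$ needs $(1+o(1))m(N)$
iterations to carry $x/N$ above $\delta$.
\end{lemma}

\begin{proof}
On $(0,\delta]$ the ratio $H(s)/s$ is bounded below by a constant greater
than one, and the same holds for $F(s)/s$ on $(0,1/2]$. So multiplying the
starting point by a constant, or lowering the target to a fixed $\sigma>0$,
changes either iteration count by $O(1)$. Also $m(N)\to\infty$, by
continuity of $F$ at zero.

Let $\bar c=\max\{c,1/c\}$. Concavity and induction give
$\bar c^{-j}F^{\circ j}\le H^{\circ j}\le\bar c^{\,j}F^{\circ j}$ for all
$j$. Fix $j$, and take $\sigma<\min\{\delta,1/2\}$ so small that
$\psi(F^{\circ j}(\sigma))\ge\bar c^{\,j+1}$. Then on $[0,\sigma]$,
\[
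H^{\circ j}\le F^{\circ(j+1)}\qquad\text{and}\qquad
F^{\circ j}\le H^{\circ(j+1)} .
\]
Both maps are monotone. So the number of iterations that either needs to
carry $1/N$ above $\sigma$ is at most $1+1/j$ times that of the other, plus
$j+1$. Let $N\to\infty$ and then $j\to\infty$.
\end{proof}

\paragraph{Part (a).}
Fix $\delta\in(0,1)$ and $\Lambda\ge2$, and take $c=6\Lambda/\pi_0$. Then
$k_T/N=H^{\circ(T+1)}(1/N)$, which is at most $\delta$ for large $N$ by
Lemma~\ref{lem:iter}. Apply Theorem~\ref{thm:converse} and let
$\Lambda\to\infty$.

\paragraph{The two examples.}
We have $\pi_1F_1\le F\le F_1$. By Lemma~\ref{lem:iter} applied to $F_1$, we
may compute $m(N)$ to first order with $F_1$ in place of $F$. The iterates
of $F_1$ are $\Phi(\Phi^{-1}(s)+t\mu)$ and $s^{\gamma^t}$ respectively,
which gives the stated formulas.

\paragraph{Part (b).}
This is the case $n=N$, $M=\lambda=1$, $\ell=0$, $d=D$ of the next lemma.

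\begin{lemma}\label{lem:grow}
Fix a steep model and a small enough $\eps$. Suppose that all clusters have
size in $[n,2n]$, where $n\to\infty$ and $\lambda\log(2M)=o(\psi(1/n))$.
Suppose that the cluster tree has depth at most $\ell$, and that each node
is within distance $d$ of all nodes in its own cluster and its parent
cluster. Then guarded ALT matches BH within $d\,(\ell+(1+o(1))m(n))$ rounds.
\end{lemma}

\begin{proof}
Since $F(1/2)>1/2$, we can choose $\theta$ with $2(1-F(1/2))<\theta<1$, and
then $c\in(\alpha,1)$ with $c\theta<\alpha$. Let $\eps$ be small enough that
\begin{equation}\label{eq:eps}
\frac{1+\eps}{1-\eps}\,c\theta<(\alpha-3\eps)(1-\eps).
\end{equation}
The concave function $\alpha F(s)-s$ has a unique positive zero. Choose
$s^*<1$ slightly above it, so that $\alpha F(s^*)<s^*<cF(s^*)$. By the
Glivenko--Cantelli theorem, the BH threshold is at most $s^*$ with
probability tending to one. So it suffices to show that all of $X(s^*)$
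rejects.

Put $s_0=\eps/(2n)$ and $s_{j+1}=cF(s_j)$, and let $j^*$ be the first index
with $s_j>s^*$. Lemma~\ref{lem:iter} gives $j^*\sim m(n)$. Since
$nF(s_0)\ge\eps\psi(1/n)/2$ and $K$ has order $\log(2M)$,
\begin{equation}\label{eq:small}
\lambda K=o(nF(s_0)).
\end{equation}
With probability tending to one, every cluster $C$ satisfies
\[
|C\cap X(s_j)|\ge(1-\eps)|C|F(s_j)\ \text{ for all }j<j^*,
\qquad|C\setminus X(1/2)|+K\le\theta|C|/2 .
\]
Indeed, by Chernoff's bound the first statement fails with probability at
most $M\sum_{j<j^*}\exp\{-\eps^2nF(s_j)/2\}$. This tends to zero
by~\eqref{eq:small}, because successive values $F(s_j)$ in the sum have
ratio at least $c\psi(s^*)>1$. The second statement follows from Hoeffding's
inequality, since $K$ and $\log M$ are $o(n)$. Assume both, with $N$ large.

In the root cluster, all nodes of $X(s_0)$ reject before the first round.
Suppose this has happened in the parent of $C$. After $d$ more rounds, the
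right side of~\eqref{eq:rule} is at least $\eps(1-\eps)nF(s_0)/\lambda$
throughout $C$. The left side is at most $K+1$ when $P_a\le s_0$.
By~\eqref{eq:small}, all of $C\cap X(s_0)$ rejects. Hence all of $X(s_0)$
rejects by round $d\ell$.

Now suppose that all of $X(s_j)$ has rejected, where $j<j^*$. After $d$ more
rounds, each $a\in C$ has $k_a\ge(1-\eps)|C|F(s_j)$ and
$\widehat n_a\le\theta|C|/(1-\eps)$. By~\eqref{eq:eps} and~\eqref{eq:small},
rule~\eqref{eq:rule} holds whenever $P_a\le cF(s_j)=s_{j+1}$. So all of
$X(s^*)$ rejects by round $d(\ell+j^*)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:degree} and
Proposition~\ref{prop:ball}}\label{app:degree}

Write $L=\log N$. In the Gaussian model,
\begin{equation}\label{eq:psi}
\log\psi(s)\le\mu\sqrt{2\log(1/s)}\quad\text{for all }s\in(0,1],
\end{equation}
and the two sides are asymptotically equivalent as $s\to0$. For the bound,
H\"older's inequality gives $F(s)\le F_1(s)\le s^{1-1/p}e^{(p-1)\mu^2/2}$,
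and we take $p=1+\sqrt{2\log(1/s)}/\mu$. For the equivalence, use
$\psi(s)\ge\pi_1F_1'(s)=\pi_1\exp\{-\mu\Phi^{-1}(s)-\mu^2/2\}$.

\subsection*{A causal order on rejections}

Let $\tau_a=\min\{t:a\in A_t\}$, with $\min\emptyset=\infty$, and let
$B_t=\{a:\tau_a\le t\}$. For distinct nodes with finite $\tau$, write
\[
b\prec a\quad\Longleftrightarrow\quad\tau_b+\dist(a,b)\le\tau_a .
\]
This is a strict partial order, determined by the $p$-values and coins. For
a set $U$, let $\Pi(U)=A_0\cup\{b:b\prec a\text{ for some }a\in U\}$.

Let $U\subseteq B_T$ be an antichain and let $S=U\cap\nulls$. Apply
Lemma~\ref{lem:cut} with
\[
h(b)=\max\Big\{0,\ \max_{a\in S}\big(\tau_a-\dist(a,b)\big)\Big\}.
\]
Since $S$ is an antichain, $h(a)=\tau_a$ on $S$, so all of $S$ rejects. Any
other node $b$ that rejects has $\tau_b\le h(b)$, and so lies in $\Pi(U)$.
Hence, on the event $\max_\omega\fdp(\omega)\le1-1/L$, every such antichain
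satisfies $|U\cap\nulls|\le L|\Pi(U)|$.

We work on this event, intersected with $\{|A_0|\le L\psi(1/N)\}$ and with
the conclusions of Lemma~\ref{lem:count}(i) and (ii) for $u=3L$. The latter
are needed only for the sets and thresholds specified below, of which there
are $O(NL^2)$. The intersection has probability at least $1-\alpha-o(1)$. On
it, each specified antichain $U$ and threshold $s$ satisfy
\begin{equation}\label{eq:anti}
|U\setminus X(s)|\le\frac{2L\psi(s)}{\pi_0}\big(|\Pi(U)|+3\big).
\end{equation}

\subsection*{Proof of Proposition~\ref{prop:ball}}

Let $U_0$ consist of the nodes with $1\le\tau_a\le T$ all of whose
predecessors lie in $A_0$. It is an antichain, and $\Pi(U_0)=A_0$.
Use~\eqref{eq:anti} with $s=1/N$, and bound $|X(1/N)|$ by
Lemma~\ref{lem:count}(i). With~\eqref{eq:psi}, this gives
\begin{equation}\label{eq:seeds}
|A_0\cup U_0|=O\big(L^2\psi(1/N)^2\big)=N^{o(1)} .
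\end{equation}
All minimal elements of the order lie in $A_0\cup U_0$. Every node of $B_T$
is within distance $T$ of a minimal element. Hence
$|\Rset^*|\le|B_T|\le N^{1-\eta+o(1)}$. \qed

\subsection*{Proof of Theorem~\ref{thm:degree}(a)}

\paragraph{A deterministic majorant.}
Put $\gamma=\eta/3$ and
\[
g(y)=\mu\sqrt{2\min\{\log\Delta,y\}},\qquad
\Theta(y)=\int_0^y\frac{dz}{g(z)} .
\]
Then $\Theta(L)=T_\Delta=o(L)$. For $0\le t\le(1-\eta)T_\Delta$, define
$y_t$ and $x_t$ by
\[
\Theta(y_t)=(1-\gamma)T_\Delta-(1+\gamma)t,\qquad x_t=Ne^{-y_t}.
\]
Note that $\gamma\le\Theta(y_t)/\Theta(L)\le1-\gamma$. The ratio
$\Theta(y)/y$ is nonincreasing and $\Theta(y)/\sqrt y$ is nondecreasing, so
$y/L\le\Theta(y)/\Theta(L)\le\sqrt{y/L}$ for $y\le L$. Therefore
$\gamma^2L\le y_t\le(1-\gamma)L$, and
\[
N^\gamma\le x_0\le x_1\le\dots\le N^{1-\gamma^2}.
\]

For $1\le\rho\le t$, let $s_{t,\rho}=\max\{\Delta^{-\rho},x_{t-\rho}/N\}$.
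We claim that, for large $N$ and all such pairs,
\begin{equation}\label{eq:major}
x_{t-\rho}\,\psi(s_{t,\rho})\le x_t/L^4 .
\end{equation}
Since $g$ is nondecreasing,
\[
(1+\gamma)\rho\,g(y_t)\le y_{t-\rho}-y_t\le2\rho\mu\sqrt{2L}.
\]
The upper bound and $y_t\ge\gamma^2L$ give $y_{t-\rho}\le(1+o(1))\rho y_t$,
uniformly in $t$ and $\rho$. By~\eqref{eq:psi},
\[
\log\psi(s_{t,\rho})\le\mu\sqrt{2\min\{\rho\log\Delta,y_{t-\rho}\}}
\le(1+o(1))\sqrt\rho\,g(y_t).
\]
So $y_{t-\rho}-y_t-\log\psi(s_{t,\rho})\ge(\gamma-o(1))g(y_t)$. Finally,
$g(y_t)\ge\gamma\mu\sqrt{2\log\Delta}$, which is of larger order than
$\log L$ by assumption. This proves~\eqref{eq:major}.

\paragraph{The induction.}
We show that $|B_t|\le x_t$ for all $t\le T$. For $t=0$ this follows
from~\eqref{eq:seeds}. A node $a\notin A_0\cup U_0$ with $\tau_a=t$
satisfies
\[
\max\{\tau_b:b\prec a\}=t-\rho\qquad\text{for some }1\le\rho<t .
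\]
Let $U_{t,\rho}$ be the set of such nodes. It is an antichain, since $\tau$
is constant on it. Moreover $\Pi(U_{t,\rho})\subseteq B_{t-\rho}$, and each
of its nodes is within distance $\rho$ of $B_{t-\rho}$.

Assume $|B_{t-\rho}|\le x_{t-\rho}$, and write $s=s_{t,\rho}$.
By~\eqref{eq:anti}, $|U_{t,\rho}\setminus X(s)|=O(Lx_{t-\rho}\psi(s))$. We
bound the rest of $U_{t,\rho}$ by Lemma~\ref{lem:count}(i), in two cases.
\begin{itemize}
\item If $s=x_{t-\rho}/N$, then $|X(s)|\le2x_{t-\rho}\psi(s)+3L$.
\item If $s=\Delta^{-\rho}$, then each of the $N$ balls of radius $\rho$ has
at most $2\Delta^\rho$ nodes, and hence at most $4\psi(s)+3L$ nodes of
$X(s)$. At most $x_{t-\rho}$ of these balls cover $U_{t,\rho}$.
\end{itemize}
In both cases \eqref{eq:major} gives $|U_{t,\rho}|=O(x_t/L^3)$, with a
constant that depends only on $\pi_0$. The set $B_t$ is the union of
$A_0\cup U_0$, or part of it, with at most $T^2\le L^2$ sets $U_{t',\rho}$
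having $t'\le t$. Thus $|B_t|\le N^{o(1)}+O(x_t/L)\le x_t$ for large $N$.

It follows that $|\Rset^*|\le N^{1-\gamma^2}$ with probability at least
$1-\alpha-o(1)$. \qed

\subsection*{Proof of Theorem~\ref{thm:degree}(b)}

For a small fixed $\gamma>0$, let
\[
\lambda=\big\lfloor\exp\{(1-\gamma)\mu\sqrt{2\log\Delta}\}\big\rfloor,
\qquad n=\big\lfloor\Delta/(2\lambda+4)\big\rfloor .
\]
Split the nodes into clusters with sizes in $[n,2n]$, and place them in
breadth-first order in a $\lambda$-ary tree. Join two nodes if their
clusters are equal or adjacent. All degrees are at most
$2n(\lambda+2)\le\Delta$, and the depth is at most
$\log(N/\Delta)/\log\lambda+O(1)$.

Since $\log n\sim\log\Delta$, we have
$\log\psi(1/n)\sim\mu\sqrt{2\log\Delta}$, and so
$\lambda\log(2M)=o(\psi(1/n))$. Lemma~\ref{lem:grow} applies with $d=1$. The
number of rounds is at most
\[
(1+o(1))\left(\frac{\log(N/\Delta)}{(1-\gamma)\mu\sqrt{2\log\Delta}}
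+\frac{\sqrt{2\log\Delta}}{\mu}\right)\le\frac{1+o(1)}{1-\gamma}\,T_\Delta ,
\]
which is below $(1+\eta)T_\Delta$ when $\gamma$ is small. \qed

\subsection*{Proof of Theorem~\ref{thm:degree}(c)}

Let $n=\lceil\sqrt\Delta\rceil$ and
$\lambda=1+\lfloor\psi(1/n)^{1/2}\rfloor$. Then
$\log(\lambda-1)\sim\frac\mu2\sqrt{\log\Delta}$ and
$\lambda L=o(\psi(1/n))$.

Choose a maximal set of centers at pairwise distance at least three, and
assign each node to a nearest center. Every node is within distance two of
its center. Each center receives all its neighbors, and so at least $n$
nodes. Split each group into clusters with sizes in $[n,2n]$. Call two
clusters adjacent if an edge joins them, and take a breadth-first spanning
tree of the clusters. Its depth is at most $D$. Nodes in equal, adjacent or
sibling clusters are within distance $14$.

We reduce the number of children by a standard weight-balancing step. Let
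$w(C)$ be the number of clusters in the subtree of $C$ in this tree. List
the children of $C$ as $C_1,C_2,\dots$ by decreasing weight, so that
$i\le w(C)/w(C_i)$. Keep $C_1$ as a child of $C$, and arrange
$C_1,C_2,\dots$ in breadth-first order in a $(\lambda-1)$-ary tree rooted at
$C_1$.

After this is done for every $C$, each cluster has at most $\lambda$
children, and $C_i$ lies at most $2+\log_{\lambda-1}(w(C)/w(C_i))$ levels
below $C$. The logarithms telescope along each path, so the new depth is at
most $2D+L/\log(\lambda-1)=O(D+T_\Delta)$. Also $m(n)=O(T_\Delta)$, and both
implied constants are absolute. Lemma~\ref{lem:grow} with $d=14$ completes
the proof. \qed

\section{Proofs of Proposition~\ref{prop:secret} and
Theorem~\ref{thm:sparse}}\label{app:sparse}

\paragraph{Proposition~\ref{prop:secret}.}
One designated agent draws a deadline $J$, equal to each of $1,\dots,T$ with
probability $\kappa/T$ and to $\infty$ otherwise. In the first round all
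agents broadcast their $p$-values, and the designated agent adds $J$. An
agent keeps broadcasting as long as it has heard from everyone in every
earlier round. Let $j_a$ be the number of initial rounds in which $a$ heard
from everyone. Agent $a$ rejects if $j_a\ge J$ and $a$ belongs to the
level-$\alpha'$ BH set. It can evaluate this rule, since $j_a\ge1$ implies
that it knows $J$ and all the data.

The numbers $j_a$ depend only on the loss pattern. They differ by at most
one, because an agent that broadcasts in round $t$ has $j_a\ge t-1$. Let
$j=\min_aj_a$. The output is the BH set if $J\le j$, and is empty if
$J\ge j+2$. The remaining case has probability at most $\kappa/T$. So
$\fdr\le\kappa\alpha'+\kappa/T\le\alpha$. In the lossless run $j=T$. \qed

\paragraph{Theorem~\ref{thm:sparse}.}
We have $q_1<1$, since $(1-\sqrt r)^2<1-r<1-\beta$. The map defining
$q_{t+1}$ is monotone, so $(q_t)$ is nonincreasing. The Gaussian tail
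estimate gives $F_1(N^{-q+o(1)})=N^{-(\sqrt q-\sqrt r)_+^2+o(1)}$ for $q>0$,
and this quantity tends to one if $q<r$. Since $q_{t+1}\le q_t$,
\begin{equation}\label{eq:expo}
F\big(N^{-q_t+o(1)}\big)=N^{-q_{t+1}+o(1)} .
\end{equation}

Suppose $q_T<r$. Put $s_0=\eps/N$ and $s_{t+1}=(\alpha-3\eps)F(s_t)/4$.
By~\eqref{eq:expo}, $s_t=N^{-q_t+o(1)}$ and $NF(s_t)\to\infty$. With
probability tending to one, $|X(s_t)|\ge NF(s_t)/2$ for all $t<T$. With one
cluster, $K$ is constant and $\widehat n_a\le N$. By induction,
rule~\eqref{eq:rule} rejects all of $X(s_t)$ by round $t$. Since
$F_1(s_T)\to1$, the power tends to one.

Suppose $q_T>r$, so that $q_{T+1}>\beta$. For fixed $\Lambda$,
\eqref{eq:expo} gives $k_T=N^{1-q_{T+1}+o(1)}=o(N^{1-\beta})$. The number of
non-nulls is $(1+o(1))N^{1-\beta}$ with probability tending to one. Letting
$\Lambda\to\infty$ in Theorem~\ref{thm:converse} bounds the limiting power
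by $\alpha$ under loss tolerance, and by $\alpha T$ under weak tolerance.

The lottery attains the first bound. For the second, fix $\alpha'>0$ and let
$s=N^{-q}$ with $\beta<q<r$. With probability tending to one,
$\alpha'\widehat F(s)\ge s$, and then BH at level $\alpha'$ rejects all of
$X(s)$. Its power therefore tends to one. Proposition~\ref{prop:secret}
gives limiting power $\min\{1,\alpha/(1/T+\alpha')\}$. Letting $\alpha'\to0$
slowly gives $\min\{1,\alpha T\}$. \qed

\section{Proof of Proposition~\ref{prop:sym}}\label{app:sym}

We may assume $T\ge1$. Give each null node an independent uniform color in
$\{0,\dots,T\}$. Put $A'_{T+1}=\Rset^*$, $A'_0=A_0$ and $S_{T+1}=\emptyset$.
For $t=T+1,T,\dots,1$ in turn, define the following sets.
\begin{itemize}
\item If $t\le T$, consider the run in which the rounds before $t$ are
intact, round $t$ keeps only the edges that meet $S_t$, and later rounds are
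empty. Let $A'_t$ be the set of nodes outside $S_t$ that reject in this run.
\item Let $Z_t$ be the set of nulls of color $t-1$ in $A'_t$, and let
$S_{t-1}=S_t\cup Z_t$.
\end{itemize}

We claim that, for each $t$, some symmetric pattern makes all of $Z_t$
reject while all true rejections lie in $A'_{t-1}$. For $t=T+1$, use the
pattern defining $A'_T$, in which the nodes of $Z_{T+1}=S_T$ have their
lossless views. For $t\le T$, keep the rounds before $t-1$ intact. In round
$t-1$ (if $t\ge2$) keep the edges that meet $S_{t-1}$, in round $t$ keep the
edges between $S_t$ and $Z_t$, and afterward keep nothing. The nodes of
$S_{t-1}$ have their lossless states after round $t-1$. So each node of
$Z_t$ has the same view as in the run defining $A'_t$, and rejects. Each
non-null node has the same view as in the run defining $A'_{t-1}$. This
proves the claim. By Markov's inequality, $|Z_t|\le\Lambda|A'_{t-1}|$ for
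all $t$, except with probability $\alpha\Lambda/(\Lambda-1)$.

Condition on the $p$-values and coins. The set $A'_t$ is then found by
asking a sequence of questions of the form ``is $b$ a null of color $j$?''
with $j\ge t$. Given the answers, the statuses of the nodes remain
independent, and every node of $A'_t$ has received only negative answers.
Such a node with $P_a>s$ is therefore a null of color $t-1$ with probability
at least $\pi_0/((T+1)\psi(s))$. So Lemma~\ref{lem:count}(ii) holds for
$U=A'_t$, with $Z_t$ in place of $U\cap\nulls$ and $\pi_0/(T+1)$ in place of
$\pi_0$. Part (iii) still applies, since losing all packets is symmetric.

The induction in Appendix~\ref{app:converse}, with $\Lambda=L$, now gives
$|\Rset^*|\le k'_{T+1}$ with probability at least $1-\alpha-o(1)$. Here
$k'_t$ follows~\eqref{eq:rec} with $6L(T+1)$ in place of $6\Lambda$.

Take the sequence $x_t$ of Appendix~\ref{app:degree} with $\Delta=N-1$ and
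with $\eta/2$ in place of $\eta$. It is defined up to $T+1$, because
$T_\Delta\sim m(N)$. We have $k'_0=N^{o(1)}\le x_0$ and
$s_{t,1}=x_{t-1}/N$. If $k'_{t-1}\le x_{t-1}$, then \eqref{eq:major} gives
\[
k'_t\le\frac{6L(T+1)}{\pi_0}\,x_{t-1}\psi(s_{t,1})\le x_t
\]
for large $N$. Hence $k'_{T+1}\le x_{T+1}=o(N)$, and the protocols stall.
\qed

\end{document}
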